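# Locally Uniform Limit Laws for Convex-Hull Estimators of Boundaries and the Monge–Ampère Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ independent observations fall under the graph of a positive, continuous, concave function $g$ on $[0,1]^p$, with a density that is continuous on its support and positive along the graph. Jeong and Park approximated the distribution of the convex-hull estimator of $g$ when the Hessian is continuous and nonsingular. In this paper we determine how far that condition can be relaxed. On an open set, the error multiplied by $n^{2/(p+2)}$ converges in distribution, locally uniformly and to nonzero limits, if and only if $g$ is strictly concave and its Monge–Ampère measure has a continuous positive density. We also show that for $p\ge3$ the parameters of the limit law do not control the worst-case error. For uniform observations under smooth boundaries with bounded gradient, whose Hessian determinant equals a known and sufficiently small constant, the pointwise minimax rate is $n^{-1/p}$. The convex-hull estimator attains this rate.

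**Key words and phrases.** Convex hull, data envelopment analysis, floating body, frontier function, minimax lower bound, Monge–Ampère equation.

**AMS subject classifications.** Primary 62G05; secondary 62G20, 60D05, 35J96.

## 1 Introduction

Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a density $f$ on

$$G=\{(x,y)\in[0,1]^p\times\mathbb R:\ 0\le y\le g(x)\},$$

where the boundary $g$ is concave. The convex-hull estimator $\hat g_{\rm conv}$ is the least nonnegative concave function that dominates the data. Its least nondecreasing majorant, $\hat g_{\rm dea}$, is the data envelopment analysis (DEA) estimator of a production frontier.

For smooth $g$, the pointwise rate $n^{-2/(p+2)}$ was obtained by Kneip, Park and Simar (1998). The limit distribution is due to Gijbels, Mammen, Park and Simar (1999) for $p=1$ and to Jeong and Park (2004) for general $p$. Kneip, Simar and Wilson (2008) and Park, Jeong and Simar (2010) treated several outputs and conical hulls. Jeong and Park assume that $\Lambda=-\nabla^2g/2$ is continuous and positive definite near the point of interest $x_0$. Their canonical transformation shows that the limit involves $g$ and $f$ through a single number,

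$$\kappa=(\det\Lambda/f_0^2)^{1/(p+2)},\qquad f_0=f(x_0,g(x_0)).$$

The hypothesis thus concerns a matrix, whereas the conclusion concerns only its determinant. The purpose of this paper is to find out how much the determinant alone decides.

Theorem 1 gives a necessary and sufficient condition for convergence, assuming that $g$ is continuous and positive and that $f$ is continuous on $G$ and positive along the boundary. The scaled error has nonzero limit laws, locally uniformly on an open set, exactly when $g$ is strictly concave there and $\det\Lambda$, understood as a measure, has a continuous positive density. The limit is then always that of Jeong and Park. For $p=1$ this says that the classical assumption is necessary for locally uniform convergence. For $p\ge2$ the Hessian need not exist at $x_0$.

Theorem 2 is a lower bound for all estimators. Let $p\ge3$ and $f\equiv1$, and consider infinitely differentiable boundaries with bounded gradient for which $\det\Lambda$ equals a given small constant. Each of them satisfies the assumptions of Jeong and Park, and all have the same, completely known, limit law. Nevertheless the minimax rate at $x_0$ is $n^{-1/p}$, which is slower than $n^{-2/(p+2)}$. The usual construction with a small bump is not available here, since a solution of $\det\Lambda=\text{const}$ has no compactly supported perturbations.

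Our problem is related to the theory of random polytopes. Bárány and Larman (1988) compared these with floating bodies, and Hayakawa, Lyons and Oberhauser (2023) related the probability of covering a point to its halfspace depth. Schütt (1994) and Böröczky, Fodor and Hug (2010) found the asymptotic missed volume of an arbitrary convex body from second derivatives that exist almost everywhere. Comparison with paraboloids is used by Calder and Smart (2020) to derive an equation for convex hull peeling, and by Blanc, Charro, Manfredi and Rossi (2021) to characterize Monge–Ampère solutions through a mean value property. We know of no earlier converse to the pointwise limit theorem, and of no minimax result under a prescribed determinant.

Several ideas come from the regularity theory of the Monge–Ampère equation. Sufficiency in Theorem 1 rests on the rescaling of sections in Caffarelli (1990). One volume estimate in the proof of necessity parallels a step in Mooney (2015). Theorem 2 starts from a Lipschitz singular solution of a known type; see Caffarelli (1993) and Caffarelli and Yuan (2022). The main new arguments are the detection of a line segment in the boundary from the polynomial factor in the tail of the limit law, and the construction of smooth solutions that are close in $L_1$ but far apart at a point.

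Section 2 contains the main results. Subsection 2.1 collects the tools, Subsection 2.2 proves the characterization, and Subsection 2.3 proves the minimax bound. Section 3 discusses the consequences for confidence intervals.

## 2 Main results

**2.1. Definitions and basic properties.** Write

$$I=[0,1]^p,\qquad \gamma=(p+2)/2,\qquad t_n=n^{-1/\gamma},\qquad D_n(x)=g(x)-\hat g_{\rm conv}(x).$$

We use $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $\Rightarrow$ for convergence in distribution. The letters $c,C$ denote positive constants that may change from line to line. We assume throughout

ASSUMPTION (C1). The function $g$ is concave, continuous and positive on $I$. □

ASSUMPTION (C2). The density $f$ vanishes off $G$ and is continuous on $G$, and $f_0(x)=f(x,g(x))$ is positive on $I$. □

Unlike the density assumption of Jeong and Park, (C2) is global. The reason is that, without strict concavity, the observations that determine $\hat g_{\rm conv}(x_0)$ need not be near $x_0$.

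The *Monge–Ampère measure* of a convex function $u$ assigns to a Borel set $E$ the Lebesgue measure of the set of subgradients of $u$ at points of $E$. If $u$ is $C^2$, its density is $\det\nabla^2u$. For concave $g$ we use the measure of $-g$. We need the following classical facts. For (F1)–(F4) see Gutiérrez (2001) and Figalli (2017). Fact (F5) is due to Caffarelli, Nirenberg and Spruck (1984).

* **(F1)** Locally uniform convergence of convex functions implies weak convergence of their measures. If convex functions $u,w$ are continuous on a convex body, have the same measure inside it, and satisfy $u\le w$ on its boundary, then $u\le w$ throughout.
* **(F2)** Let $\Omega$ be bounded, open and convex. Let $w\in C(\bar\Omega)$ be convex, vanish on $\partial\Omega$, and have Monge–Ampère density between two positive constants. Then, with $c,C$ depending only on these constants and $p$,
$$c|\Omega|^{2/p}\le\max|w|\le C|\Omega|^{2/p},\qquad |w(x)|^p\le C\,{\rm dist}(x,\partial\Omega)\,({\rm diam}\,\Omega)^{p-1}|\Omega|.$$
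* **(F3)** (Jörgens, Calabi, Pogorelov.) A convex function on $\mathbb R^p$ with constant positive Monge–Ampère density is a quadratic polynomial.
* **(F4)** Let $u$ be convex and let $\nu$ be continuous and positive. Suppose that $\det\nabla^2Q\ge\nu(x)$ whenever a strictly convex quadratic $Q$ touches $u$ locally from above at $x$, and that $\det\nabla^2Q\le\nu(x)$ whenever it touches from below. Then $u$ has Monge–Ampère density $\nu$.
* **(F5)** On a closed ball, the equation $\det\nabla^2w=1$ has a convex $C^\infty$ solution for any $C^\infty$ boundary values.

We also use John's lemma, by which every convex body contains an ellipsoid whose $p$-fold dilation contains the body.

For an affine function $\ell$, define the mass of the cap above $\ell$, and an approximation to it, by

$$m(\ell)=P\{Y_1>\ell(X_1)\},\qquad m_0(\ell)=\int_I f_0\,(g-\ell)_+ .$$

Note that $m_0$ is convex in $\ell$. Let $\tilde g$ be the roof of the convex hull of the observations alone, with $\tilde g=-\infty$ outside the hull of the $X_i$. Thus $\tilde g\le\hat g_{\rm conv}\le g$.

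LEMMA 1. *Let $K\subset(0,1)^p$ be compact, and consider affine functions $\ell$ with $\ell(x)\le g(x)$ for some $x\in K$. The statements $m(\ell)\to0$, $m_0(\ell)\to0$ and $\max_I(g-\ell)\to0$ are equivalent, and they imply $m(\ell)=\{1+o(1)\}m_0(\ell)$. Furthermore, $P(\hat g_{\rm conv}=\tilde g\text{ on }K)\to1$.*

PROOF. Put $\varphi=g-\ell$ and $K'=(K+I)/2$, a compact subset of $(0,1)^p$. Since $\varphi$ is concave and nonnegative somewhere on $K$,

$$\max_I\varphi\le2\max_{K'}\varphi. \tag{2.1}$$

If $\max_I\varphi\ge\eta>0$, then $\varphi(x')\ge\eta/2$ for some $x'\in K'$. Hence $\varphi\ge\eta/4$ on the half of a small ball around $x'$ where $\ell\le\ell(x')$. The radius does not depend on $\ell$, so $m(\ell)$ and $m_0(\ell)$ are bounded away from zero. The converse and the asymptotic equality follow from the uniform continuity of $f$ and the positivity of $g$ and $f_0$.

Every neighborhood of a point of the graph has positive probability, so $\tilde g\to g$ uniformly on $K'$ almost surely. By (2.1), every affine function that supports $\tilde g$ at a point of $K$ is eventually positive on $I$. It then dominates $\hat g_{\rm conv}$. □

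Fix $x_0\in(0,1)^p$ and write $\ell_{\sigma,b}(x)=g(x_0)-\sigma+b^T(x-x_0)$. When $\tilde g(x_0)$ is finite, almost surely exactly one upper facet of the hull lies over $x_0$, and it has $p+1$ vertices. Let $\ell_{\sigma,b}$ be its equation, so that $\sigma=g(x_0)-\tilde g(x_0)$. Following Rényi and Sulanke (1963), we change variables from the ordinates of the vertices to $(\sigma,b)$. This shows that $(\sigma,b)$ has the sub-probability density

$$\pi_n(\sigma,b)=\binom n{p+1}\{1-m(\ell_{\sigma,b})\}^{n-p-1}\int p!\,|T|\,1\{x_0\in T\}\prod_{i=1}^{p+1}f(x_i,\ell_{\sigma,b}(x_i))\,dx_i, \tag{2.2}$$

where $T={\rm conv}(x_1,\dots,x_{p+1})$.

Now take a Poisson process of unit intensity on $\{y\le-|x|^2\}$, and let $-Z$ be the height of its convex hull over the origin. In this notation the limit of $n^{2/(p+2)}\{\hat g_{\rm conv}(x_0)-g(x_0)\}$ in Jeong and Park (2004) is $-\kappa Z$. The height is the value of a linear program whose nearly optimal planes form a bounded set. Only finitely many points constrain these planes, so the value is again attained on a unique facet $y=-\sigma+b^Tx$.

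Put $\omega=\int(1-|x|^2)_+dx$ and $w=\sigma+|b|^2/4$. The cap above this plane has volume $\omega w^\gamma$, and its base is a ball $E$ of radius $\sqrt w$. Thus $(\sigma,b)$ has the probability density

$$\pi(\sigma,b)=\frac{e^{-\omega w^\gamma}}{p+1}\int_{E^{p+1}}|T|\,1\{0\in T\}\,dx_1\cdots dx_{p+1}. \tag{2.3}$$

In particular, $Z$ has a positive density on $(0,\infty)$. Moreover,

$$e^{-\omega z^\gamma}\le P(Z\ge z)\le Cz^{p\gamma/2}e^{-\omega z^\gamma},\qquad z\ge1. \tag{2.4}$$

The left side is the probability that no point lies above $y=-z$. For the right side, (2.3) gives

$$P(Z\ge z)\le C\int_z^\infty w^{p\gamma}(w-z)^{p/2}e^{-\omega w^\gamma}dw.$$

Substituting $w=z+yz^{1-\gamma}$ and using $w^\gamma\ge z^\gamma+\gamma y$ yields the bound.

The next lemma lets the canonical transformation of Jeong and Park vary with $n$. It holds along subsequences as well.

LEMMA 2. *Let $x_n\to x_0\in(0,1)^p$, and let $b_n$ be a supergradient of $g$ at $x_n$. Let $A_n$ be matrices with $\det A_n=1$ and $t_n^{1/2}A_n\to0$. Suppose that*

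$$v_n(z)=t_n^{-1}\{g(x_n)+t_n^{1/2}b_n^TA_nz-g(x_n+t_n^{1/2}A_nz)\}\longrightarrow z^T\Lambda z$$

*locally uniformly, with $\Lambda$ positive definite. Then $D_n(x_n)/t_n\Rightarrow\{\det\Lambda/f_0(x_0)^2\}^{1/(p+2)}Z$.*

PROOF. Make the substitution $x=x_n+t_n^{1/2}A_nz$, $y=g(x_n)+b_n^T(x-x_n)+t_ny'$, whose Jacobian is $1/n$. The new boundary is $-v_n$. Below it, $n$ times the new density tends to $f_0(x_0)$ uniformly on bounded sets.

For fixed $\sigma>0$ and $b$, the caps $\{-\sigma+b^Tz<y'\le-v_n(z)\}$ are uniformly bounded by convexity, and they converge to the corresponding cap of the paraboloid. Hence the density (2.2) for the new sample converges pointwise to the facet density for a Poisson process of intensity $f_0(x_0)$ under $-z^T\Lambda z$. The latter is a linear rescaling of (2.3), in which ordinates are multiplied by the stated constant. Scheffé's lemma and Lemma 1 complete the proof. □

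Define the least mass of a cap of depth $t$ at $x$ by

$$q(x,t)=\inf\{m_0(\ell):\ell(x)\le g(x)-t\},$$

and define $q^*(x,t)$ likewise with $m$ in place of $m_0$. Comparing $\pi_n$ with $\pi_N$, whose integral is at most one, we obtain for $p+1\le N\le n$

$$P\{t\le g(x)-\tilde g(x)<\infty\}\le\binom n{p+1}\binom N{p+1}^{-1}\{1-q^*(x,t)\}^{n-N}. \tag{2.5}$$

Write $\Delta_hg=2g(x_0)-g(x_0+h)-g(x_0-h)$. If the ball of radius $r$ around $x_0$ lies in $I$, averaging over $h$ and $-h$ eliminates the slope of $\ell$ and gives

$$q(x_0,t)\ge\min_{|h|\le r}f_0(x_0+h)\int_{|h|\le r}(t-\Delta_hg/2)_+\,dh. \tag{2.6}$$

LEMMA 3. *Let $x_0\in(0,1)^p$ and $\kappa>0$.*

*(a) If $D_n(x_0)/t_n\Rightarrow\kappa Z$, then $q(x_0,t)/t^\gamma\to\omega\kappa^{-\gamma}$ as $t\downarrow0$. If $D_n(x_n)/t_n\Rightarrow\kappa Z$ for every sequence $x_n\to x_0$, then $q(x,t)/t^\gamma$ has this limit as $(x,t)\to(x_0,0)$.*

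*(b) If $q(x_0,t)/t^\gamma\to\infty$, then $D_n(x_0)/t_n\to0$ in probability.*

PROOF. Let $(x_k,\tau_k)\to(x_0,0)$ with $q(x_k,\tau_k)/\tau_k^\gamma\to L\in[0,\infty]$. Fix $z>0$ and put $n_k=\lceil(z/\tau_k)^\gamma\rceil$, which we may assume to be increasing. By Lemma 1, $n_kq^*(x_k,\tau_k)\to Lz^\gamma$. For $0<\theta<1$, every limit point of $P\{D_{n_k}(x_k)\ge\tau_k\}$ lies between

$$e^{-Lz^\gamma}\quad\text{and}\quad\theta^{-p-1}e^{-(1-\theta)Lz^\gamma}.$$

The lower bound is the limiting probability that a nearly minimal cap is empty. The upper bound is (2.5) with $N=\lceil\theta n_k\rceil$. Taking $L=\infty$ gives (b). In case (a) the probability tends to $P(\kappa Z\ge z)$. Take logarithms, use (2.4), and let $z\to\infty$ and then $\theta\to0$. This gives $L=\omega\kappa^{-\gamma}$. □

**2.2. A necessary and sufficient condition.** Let $U\subset(0,1)^p$ be open. The condition in question is the following.

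CONDITION (M). The graph of $g$ over $U$ contains no line segment, and the Monge–Ampère measure of $g$ on $U$ has a continuous positive density, written $2^p\lambda(x)$. □

Under (M) we put $\kappa(x)=\{\lambda(x)/f_0(x)^2\}^{1/(p+2)}$. For $C^2$ boundaries, $\lambda=\det\Lambda$.

PROPOSITION 1. *Under (M), $D_n(x_n)/t_n\Rightarrow\kappa(x_0)Z$ whenever $x_n\to x_0\in U$.*

PROOF. Choose supergradients $b_n$ at $x_n$, and consider the sections

$$S_n(t)=\{h:\ g(x_n)+b_n^Th-g(x_n+h)<t\}.$$

Their diameters tend to zero as $n\to\infty$ and $t\to0$. Otherwise, a limit of the supporting planes would meet the graph in a segment starting over $x_0$. Thus (F2) applies to $S_n(t)$ and $S_n(2t)$, with fixed constants, for all small $t$ and large $n$.

Both sets have volume of exact order $t^{p/2}$. By John's lemma, a linear map of determinant one gives $S_n(2t)$ a diameter of at most $Ct^{1/2}$. In these coordinates, the second part of (F2) puts $S_n(t)$ at distance at least $ct^{1/2}$ from $\partial S_n(2t)$. Therefore

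$$S_n(t)+c\{S_n(t)-S_n(t)\}\subset S_n(2t),$$

a relation that does not depend on the coordinates. Since $0\in S_n(t)$, iteration gives, for each fixed $j$ and large $n$,

$$c(1+c)^j\{S_n(t_n)-S_n(t_n)\}\subset S_n(2^{j+1}t_n).$$

The symmetric set $S_n(t_n)-S_n(t_n)$ contains an ellipsoid $\{t_n^{1/2}A_nz:|z|\le c\}$ with $\det A_n=1$. Its diameter tends to zero, so $t_n^{1/2}A_n\to0$. By the last display, the nonnegative convex functions $v_n$ of Lemma 2 are bounded on every compact set for large $n$.

Every subsequence therefore has a further subsequence along which $v_n$ converges locally uniformly to a convex function $v\ge0$ on $\mathbb R^p$ with $v(0)=0$. By (F1), $v$ has Monge–Ampère density $2^p\lambda(x_0)$. By (F3), $v(z)=z^T\Lambda z$ with $\det\Lambda=\lambda(x_0)$. The matrix may depend on the subsequence, but the limit law in Lemma 2 does not. □

We turn to necessity. The equation follows from pointwise convergence alone.

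PROPOSITION 2. *Let $\kappa$ be continuous and positive on $U$, and suppose that $D_n(x)/t_n\Rightarrow\kappa(x)Z$ for every $x\in U$. Then $g$ has Monge–Ampère density $2^pf_0^2\kappa^{p+2}$ on $U$.*

PROOF. Let $x_0\in U$ and $Q(x_0+h)=g(x_0)+b^Th-h^T\Lambda h$, with $\Lambda$ positive definite. If $Q\le g$ near $x_0$, then (2.6) gives

$$q(x_0,t)\ge\{f_0(x_0)+o(1)\}\,\omega(\det\Lambda)^{-1/2}t^\gamma.$$

By Lemma 3(a), $\det\Lambda\ge f_0(x_0)^2\kappa(x_0)^{p+2}$.

If $Q\ge g$ near $x_0$, then for small $t$ the convex set $\{g>\ell_{t,b}\}$ lies in $x_0+\{h:h^T\Lambda h<t\}$. Bounding $m_0(\ell_{t,b})$ by means of $Q$ gives both inequalities in the opposite direction. Now apply (F4) to $-g$ on balls in $U$. □

Lemma 3 used only the exponent in (2.4). To exclude segments we use the polynomial factor. The idea is that a segment produces too many caps of nearly minimal mass.

PROPOSITION 3. *Let $\kappa$ be continuous and positive on $U$, and suppose that $D_n(x_n)/t_n\Rightarrow\kappa(x)Z$ whenever $x_n\to x\in U$. Then the graph of $g$ over $U$ contains no segment.*

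PROOF. Suppose that $g$ is affine on the segment with endpoints $x_0\pm re$, where $|e|=1$ and the closed ball $K$ of radius $r$ around $x_0$ lies in $U$. Fix a large $M$, and put $\varepsilon=1/M$ and $\delta=M/n$. Below, $c$ and $C$ depend on neither $M$ nor $n$, and all statements hold for $n\ge n_0(M)$.

Define the concave function

$$g_\delta(x)=\inf\{\ell(x):m_0(\ell)\le\delta\},\qquad x\in K,$$

which is the roof of a weighted floating body. The infimum is attained because $x$ is interior to $I$. Put $s=g(x_0)-g_\delta(x_0)$. By Lemma 3(a),

$$\omega\{s/\kappa(x_0)\}^\gamma\sim\delta,\qquad g-g_\delta=s\{\kappa/\kappa(x_0)+o(1)\}\ \text{ uniformly on }K. \tag{2.7}$$

Let $\ell_*=\ell_{s,b_*}$ attain $g_\delta(x_0)$. Then $m_0(\ell_{s,b})\ge\delta=m_0(\ell_*)$ for all $b$, since a plane with smaller mass could be lowered. We shall integrate (2.2) over the compact convex set of slopes

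$$\mathcal A=\{b:\ m_0(\ell_{(1-\varepsilon)s,b})\le\delta\}.$$

*Step 1: the integral in (2.2) is at least $c\delta^p$ whenever $m_0(\ell_{\sigma,b})\le\delta$ and $\sigma\ge s/2$.*

Put $\varphi(h)=(g-\ell_{\sigma,b})(x_0+h)$ for $h\in I-x_0$, and let $\Sigma=\{\varphi\ge0\}$. By (2.7), $\varphi\le Cs$ for $|h|\le r$, and concavity extends this bound to all of $I-x_0$. Also $m_0(\ell_{\sigma,b})\ge q(x_0,s/2)\ge c\delta$, while the region under $\varphi$ contains a cone of height $\sigma$ over $\Sigma$. Hence

$$\varphi\le Cs,\qquad cs^{p/2}\le|\Sigma|\le Cs^{p/2}. \tag{2.8}$$

Let $a$ be a linear functional with $\max_\Sigma a=1$ and $\min_\Sigma a=-R$, and consider the tilted function $\varphi_1=\varphi+\sigma a/2$. If $h\in(I-x_0)\setminus\Sigma$, then $\varphi(h/k)=0$ for some $k>1$. This gives $\varphi(h)\le\sigma(1-k)$ and $a(h)\le k$, so $\varphi_1(h)\le\sigma(1-k/2)$. Together with (2.8), this shows that

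$$\{\varphi_1>0\}\subset2\Sigma\cap\{-C\le a\le2\}.$$

For a uniform point in a convex body, the density of $a$ is at most $p$ divided by the length of its range. The last set therefore has volume at most $C|\Sigma|/R$, and $\varphi_1\le Cs$ on it. Since $\varphi_1(0)\ge s/2$, we get $c\delta\le q(x_0,s/2)\le C\delta/R$.

Thus $R\le C$ for every $a$, that is, $-\Sigma\subset C\Sigma$. By John's lemma, $\Sigma$ contains an ellipsoid centered at $0$ with volume at least $cs^{p/2}$. The factors $f$ in (2.2) are bounded below on it. Restricting the integral to this ellipsoid gives at least $c(s^{p/2})^{p+2}\ge c\delta^p$.

*Step 2: $\mathcal A$ contains the ball of radius $c\sqrt\varepsilon\,s$ around $b_*$.*

Take $\varphi$ and $\Sigma$ as above for $\ell_*$, and let $0<\eta\le s/2$. Multiplication by any positive factor less than $(s-\eta)/(s+\eta)$ maps $\{\varphi\ge-\eta\}$ into $\{\varphi>\eta\}\subset\Sigma$. By (2.8),

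$$|\{|\varphi|\le\eta\}|\le C(\eta/s)s^{p/2}.$$

We apply this with $\eta=\sqrt p\,|\beta|$, and use the identity $(y+y')_++(y-y')_+-2y_+=(|y'|-|y|)_+$. The result is

$$m_0(\ell_{s,b_*+\beta})+m_0(\ell_{s,b_*-\beta})-2\delta\le C\delta|\beta|^2/s^2.$$

Both masses are at least $\delta$, so each is at most $\delta(1+C|\beta|^2/s^2)$. These caps have height at most $Cs$. Raising the plane by $\varepsilon s$ therefore multiplies the mass by at most $1-c\varepsilon$, which proves the claim.

*Step 3: if $|h|\le r$ and $\Delta_hg\ge2\varepsilon s$, then $W(h)=\max_{b,b'\in\mathcal A}(b-b')^Th$ is at least $\varepsilon s/2$.*

By (2.7), uniformly in $|h|\le r$,

$$\Delta_hg_\delta=\Delta_hg+s\{k(h)+o(1)\},\qquad k(h)=-\Delta_h\kappa/\kappa(x_0).$$

Where $\Delta_hg=0$, the concavity of $g_\delta$ forces $k(h)\ge0$. By compactness, $k\ge-\varepsilon/2$ on $\{\Delta_hg\le\eta\}$ for some $\eta=\eta(\varepsilon)>0$. Off this set, $\Delta_hg_\delta\ge\eta-Cs$. In either case, $\Delta_hg\ge2\varepsilon s$ implies $\Delta_hg_\delta\ge\varepsilon s$ for large $n$.

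Changing the sign of $h$ if necessary, we then have $g_\delta(x_0+h)\le\ell_*(x_0+h)-\varepsilon s/2$. Let $\ell_1$, with slope $b_1$, attain $g_\delta(x_0+h)$, and put $d=\ell_1(x_0)-\ell_*(x_0)\ge0$. Then

$$(b_*-b_1)^Th\ge d+\varepsilon s/2.$$

If $d\le\varepsilon s$, then $b_1\in\mathcal A$ and we are done. Otherwise put $\theta=\varepsilon s/d$. By the convexity of $m_0$, the slope $b$ of $\theta\ell_1+(1-\theta)\ell_*$ belongs to $\mathcal A$, and $(b_*-b)^Th\ge\varepsilon s$.

*Step 4: $|\mathcal A|\ge c\,\varepsilon^{-1/2}(\varepsilon s)^{p/2}$.*

Consider the symmetric convex bodies

$$B'=\{|h|\le r:\Delta_hg\le2\varepsilon s\},\qquad B=B'\cap\{|h|\le\sqrt\varepsilon\},$$

where $M$ is so large that $\sqrt\varepsilon<r$. By (2.6) with $t=2\varepsilon s$ and Lemma 3(a), $|B'|\le C(\varepsilon s)^{p/2}$. Since $\pm re\in B'$, the set $B'$ contains $(B+\tau e)/2$ for all $|\tau|\le r$. Among these are $c/\sqrt\varepsilon$ disjoint sets, so

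$$|B|\le C\sqrt\varepsilon\,(\varepsilon s)^{p/2}.$$

This is the only use of the segment. The same gain appears in Mooney (2015, Section 3).

By Steps 2 and 3, $W\ge c\varepsilon s$ on $\partial B$. As $W$ is the support function of $\mathcal A-\mathcal A$, this set contains $c\varepsilon sB^\circ$, where $B^\circ$ is the polar body. John's lemma gives $|\mathcal A|\ge c|\mathcal A-\mathcal A|$ and $|B^\circ|\ge c/|B|$, and the claim follows.

*Step 5: contradiction.*

Integrate (2.2) over $b\in\mathcal A$ and $(1-2\varepsilon)s\le\sigma\le(1-\varepsilon)s$. On this range $m(\ell_{\sigma,b})\le\{1+o(1)\}\delta$ by Lemma 1. Steps 1 and 4, with (2.7) and Lemma 1, give

$$\liminf_nP\{D_n(x_0)\ge(1-2\varepsilon)s\}\ge c\liminf_n n^{p+1}e^{-M}\delta^p\varepsilon^{-1/2}(\varepsilon s)^\gamma\ge cM^{(p+1)/2}e^{-M}.$$

By hypothesis and (2.7), the left side equals $P(Z\ge z)$, where

$$\omega z^\gamma=M(1-2/M)^\gamma\in[M-2\gamma,M].$$

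By (2.4), this probability is at most $CM^{p/2}e^{-M}$. The two bounds are incompatible for large $M$. □

The three propositions lead to the first theorem.

THEOREM 1. *Assume (C1) and (C2), and let $U\subset(0,1)^p$ be open. The following are equivalent.*

*(i) For each $x\in U$ there is a probability law $L_x$, other than the point mass at zero, such that $n^{2/(p+2)}\{g(x_n)-\hat g_{\rm conv}(x_n)\}\Rightarrow L_x$ whenever $x_n\to x$.*

*(ii) Condition (M) holds.*

*In that case $L_x$ is the law of $\{\lambda(x)/f_0(x)^2\}^{1/(p+2)}Z$.*

PROOF. Proposition 1 shows that (ii) implies (i) and identifies the limit.

Assume (i). The map $x\mapsto L_x$ is weakly continuous. Indeed, given $x_k\to x$, choose increasing $n_k$ such that the law of $D_{n_k}(x_k)/t_{n_k}$ is within Lévy distance $1/k$ of $L_{x_k}$, and apply (i) at $x$.

By Alexandrov's theorem, at almost every $x$ we have

$$g(x+h)=g(x)+b^Th-h^T\Lambda h+o(|h|^2)$$

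with $\Lambda$ positive semidefinite. If $\Lambda$ were singular, (2.6) would give $q(x,t)/t^\gamma\to\infty$, and Lemma 3(b) would contradict (i). So Lemma 2 applies with $A_n$ the identity, and $L_x$ is the law of a multiple of $Z$.

The laws of $\kappa Z$, $\kappa\ge0$, form a weakly closed family on which $\kappa$ is a continuous function. Hence $L_x$ is the law of $\kappa(x)Z$ at every $x\in U$, with $\kappa$ continuous and positive. Propositions 2 and 3 now give (M). □

COROLLARY 1. *If in addition $g$ is strictly increasing in each variable on $U$, then Theorem 1 holds with $\hat g_{\rm dea}$ in place of $\hat g_{\rm conv}$.*

PROOF. The supergradients of $g$ over a compact $K\subset U$ form a compact subset of $(0,\infty)^p$. Since $\hat g_{\rm conv}\to g$ uniformly near $K$, the planes that support $\hat g_{\rm conv}$ over $K$ are eventually increasing. They then dominate $\hat g_{\rm dea}$, so the two estimators agree on $K$. □

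REMARK 1. For $p=1$, (M) means that $g$ is $C^2$ with $g''<0$ on $U$. For $p\ge2$ it is strictly weaker than the smoothness condition of Jeong and Park. Near the origin, let

$$u(x)=e^{\theta(x)}x_1^2+e^{-\theta(x)}x_2^2+\sum_{j\ge3}x_j^2,\qquad\theta(x)=\sin\log\log(1/|x|).$$

Then $\nabla^2u=2\,{\rm diag}(e^\theta,e^{-\theta},1,\dots,1)+o(1)$ as $x\to0$. So $u$ is $C^1$ and strictly convex on a small ball, with continuous positive Monge–Ampère density. It has no second derivative at $0$, because $u(x_1,0,\dots,0)/x_1^2$ oscillates.

**2.3. A minimax lower bound when $\kappa$ is known.** For a constant $\lambda>0$, let $\mathcal G_\lambda$ be the class of concave $g\in C^\infty(I)$ such that

$$\det(-\nabla^2g/2)\equiv\lambda,\qquad\int_Ig=1,\qquad g\ge1/2,\qquad0<\partial g/\partial x_j\le1\quad(1\le j\le p).$$

Under $P_g$ the observations are uniform on $G$, so that $f\equiv1$. For every member of the class and every interior point, $D_n(x)/t_n\Rightarrow\lambda^{1/(p+2)}Z$.

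The hypotheses for the lower bound come from the following lemma.

LEMMA 4. *Let $p\ge3$. There are a closed ball $B$ centered at $0$ and a convex $u\in C(B)$ with the following property. For all small $t>0$ there is a convex $w_t\in C^\infty(B)$ with $\det\nabla^2w_t=1$ and*

$$t/2\le w_t(0)\le t,\qquad\max_B|w_t-u|\le t,\qquad\int_B|w_t-u|\le Ct^p.$$

PROOF. *Step 1: a singular solution.* Consider the equations

$$\rho(\zeta)=1+\int_0^\zeta\frac{y^{p-2}\rho(y)^{2-p}}{V(y)}\,dy,\qquad V(\zeta)=\Big\{2\int_0^\zeta y^{p-1}\rho(y)^{2-p}dy\Big\}^{1/2}.$$

If $1\le\rho\le2$, then $V(\zeta)$ is of exact order $\zeta^{p/2}$. The first integrand is then of order $y^{p/2-2}$, which is integrable because $p\ge3$. On continuous functions $\rho:[0,\zeta_0]\to[1,2]$, the right side of the first equation is $1+O(\zeta_0^{p/2-1})$ and has Lipschitz constant $O(\zeta_0^{p/2-1})$ in the supremum norm. For small $\zeta_0$ there is thus a solution, and it is smooth on $(0,\zeta_0]$.

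Put $H(\zeta)=\int_0^\zeta\rho$. Since $V'=\zeta\rho'$, we have

$$V=\zeta\rho-H,\qquad V\rho'(\rho/\zeta)^{p-2}=1,\qquad\zeta^2\rho'\ge cV. \tag{2.9}$$

Write $x=(x',\tau)\in\mathbb R^{p-1}\times\mathbb R$ and $r=|x'|$. Let $a(\tau)$ solve $a''=-a^{p-1}$ with $a(0)=1$ and $a'(0)=0$. On a ball where $1/2\le a\le1$ and $r/a\le\zeta_0$, define

$$u(x)=a(\tau)H(\zeta),\qquad\zeta=r/a(\tau).$$

Then $r\le u\le2r$. Off the axis $\{r=0\}$, the Hessian of $u$ is the quadratic form

$$\frac{\rho'}a(dr-\zeta a'\,d\tau)^2+a^{p-1}V\,d\tau^2+\frac\rho{a\zeta}|dx_\perp|^2, \tag{2.10}$$

where $x_\perp$ stands for the $p-2$ angular directions. It is positive definite, and by (2.9) its determinant is one.

The axis has codimension at least two, so $u$ is convex by continuity. Subgradients on the axis have last component zero and form a null set. Hence $u$ has Monge–Ampère density one.

*Step 2: a barrier.* Off the axis, let $\mathcal L\psi={\rm tr}\{(\nabla^2u)^{-1}\nabla^2\psi\}$. The form (2.10) is diagonal in the basis made of $e_r$, $\xi=e_\tau+\zeta a'e_r$ and the angular directions. For $\psi=\Psi(\zeta,\tau)$, differentiating twice along a curve $r=\zeta a(\tau)$ with $\zeta$ fixed gives $\xi^T\nabla^2\psi\,\xi=\Psi_{\tau\tau}+\zeta a^{p-2}\Psi_\zeta$. It follows that

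$$a\,\mathcal L\psi=\frac{\Psi_{\zeta\zeta}}{\rho'}+\Big(\frac{p-2}\rho+\frac\zeta V\Big)\Psi_\zeta+\frac{\Psi_{\tau\tau}}{a^{p-2}V}.$$

Take $\Psi=\zeta^{-p}\cos(k\tau)$. Where the cosine is positive, the middle term is negative, and (2.9) gives $a\mathcal L\psi\le(C-k^2)\Psi/V$. Fix $k$ with $k^2>C$, and choose $B$ so small that $\cos(k\tau)\ge1/2$ on it. Then, on $B$ off the axis,

$$\mathcal L\psi<0,\qquad cr^{-p}\le\psi\le Cr^{-p}.$$

*Step 3: the smooth solutions.* By (F5), there is a smooth convex solution $w_t$ whose boundary values lie between $\max(u,t)-t^p$ and $\max(u,t)$. By (F1),

$$u-t^p\le w_t\le u+t\quad\text{on }B. \tag{2.11}$$

Off the axis, $(\nabla^2u)^{-1}\nabla^2w_t$ has positive eigenvalues with product one. Its trace is therefore at least $p$, which means that $\mathcal L(w_t-u)\ge0$.

On $\partial B$ we have $w_t-u\le(t-r)_+\le C_1t^{p+1}\psi$ for a suitable $C_1$. The function $F=w_t-u-C_1t^{p+1}\psi$ tends to $-\infty$ at the axis. Elsewhere $\mathcal LF>0$, so $F$ has no interior maximum. Hence $F\le0$, and with (2.11),

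$$|w_t-u|\le t^p+\min(t,\,Ct^{p+1}r^{-p}).$$

Integration against $r^{p-2}\,dr\,d\tau$ gives the $L_1$ bound.

Finally, the convex set $\Omega=\{w_t<t-t^p\}$ does not meet $\partial B$. By (2.11) it lies in $\{r<t\}$, so $|\Omega|\le Ct^{p-1}$. By (F2),

$$w_t\ge t-t^p-Ct^{2(p-1)/p}\quad\text{on }B.$$

Since $2(p-1)/p>1$, this exceeds $t/2$ for small $t$. Also $w_t(0)\le t$ by (2.11). □

Lemma 4 and inequality (2.5) yield the second theorem.

THEOREM 2. *Let $p\ge3$ and $x_0\in(0,1)^p$. There is $\lambda_0>0$, depending only on $p$, such that for $0<\lambda\le\lambda_0$*

$$\lim_{z\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{g\in\mathcal G_\lambda}P_g\{|T_n-g(x_0)|\ge zn^{-1/p}\}=1, \tag{2.12}$$

*where the infimum is over all estimators. On the other hand, for both $\hat g=\hat g_{\rm conv}$ and $\hat g=\hat g_{\rm dea}$,*

$$\lim_{z\to\infty}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal G_\lambda}P_g\{|\hat g(x_0)-g(x_0)|\ge zn^{-1/p}\}=0. \tag{2.13}$$

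PROOF. Choose $\beta>0$, depending only on $p$, with $\beta(I-x_0)\subset B/2$. Put

$$g_t(x)=c_t+\frac1{4p}\sum_{j=1}^px_j-2\lambda^{1/p}\beta^{-2}w_t(\beta(x-x_0)), \tag{2.14}$$

where $c_t$ is determined by $\int_Ig_t=1$. The $w_t$ are convex and uniformly bounded on $B$, so their gradients are uniformly bounded on $B/2$. For small $\lambda$, all partial derivatives of $g_t$ therefore lie in $(0,1/(2p)]$, and $g_t\in\mathcal G_\lambda$.

For small $t$ and $t'\le t/4$, Lemma 4 gives $|c_t-c_{t'}|\le Ct^p$, and then

$$\int_I|g_t-g_{t'}|\le Ct^p,\qquad|g_t(x_0)-g_{t'}(x_0)|\ge ct.$$

Fix $J$ and $\eta>0$, and consider the $J$ boundaries with $t=4^{-j}\eta n^{-1/p}$, $1\le j\le J$. The laws of the corresponding samples are within total variation distance $C\eta^p$ of one another. Their values at $x_0$ are at least $c4^{-J}\eta n^{-1/p}$ apart.

If $2z<c4^{-J}\eta$, the $J$ events $\{|T_n-g_t(x_0)|<zn^{-1/p}\}$ are disjoint. One of them thus has probability at most $1/J+C\eta^p$ under its own boundary. Since $J$ and $\eta$ are arbitrary, (2.12) follows.

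For (2.13) it suffices to treat $\hat g_{\rm conv}$, because $\hat g_{\rm conv}\le\hat g_{\rm dea}\le g$. Let $g\in\mathcal G_\lambda$, let $t$ be small, and let $\varphi=g-\ell$ with $\ell$ affine and $\varphi(x_0)\ge t$. We claim that

$$|\{\varphi\ge t/4\}|\ge ct^{p-1}.$$

If the closure of $\{\varphi>t/2\}$ does not meet $\partial I$, then (F2) shows that this set has volume at least $ct^{p/2}\ge ct^{p-1}$.

Otherwise $\varphi\ge t/2$ on a segment from $x_0$ to $\partial I$. Let $x$ lie in the half of the segment next to $x_0$. Let $h$ be orthogonal to the segment, with $|h|\le t/(4\sqrt p)$ and $\ell(x+h)\le\ell(x)$. Then $\varphi(x+h)\ge t/4$, since $|\nabla g|\le\sqrt p$. These points fill at least half of a cylinder of volume $ct^{p-1}$, which proves the claim.

Consequently $q^*(x_0,t)\ge ct^p$ uniformly over $\mathcal G_\lambda$. Moreover $P_g\{\tilde g(x_0)=-\infty\}\to0$ uniformly, since $X_1$ has density $g\ge1/2$. By (2.5) with $N=\lceil n/2\rceil$, the limit superior in (2.13) is at most $2^{p+1}e^{-cz^p}$. □

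REMARK 2. Replace $w_t$ by $u$ in (2.14). The resulting boundary has constant Monge–Ampère density, but it has caps of depth $t$ at $x_0$ with mass at most $Ct^p$. Therefore $P\{D_n(x_0)\ge zn^{-1/p}\}\ge1-Cz^p$, and $D_n(x_0)/t_n\to\infty$ in probability. So strict concavity cannot be removed from (M) when $p\ge3$.

For $p\le2$, strict concavity follows from the positivity of the density; see Mooney (2015, Remark 2.4). The proof of (2.13) also applies to $p=2$, where $n^{-1/p}=n^{-2/(p+2)}$ and no rate is lost.

## 3 Applications in Practice

**3.1. Estimation of $\kappa$.** Jeong and Park estimate $\kappa$ by fitting a quadratic to the hull near $x_0$. Under (M) there may be no Hessian at $x_0$ to estimate, but subsampling in the sense of Politis and Romano (1994) remains available.

Split the sample into $k$ blocks of size $N=\lfloor n/k\rfloor$, with $k\to\infty$ and $N\to\infty$. Let $\hat g^{(j)}$ be the convex-hull estimator from block $j$, and let $z_\alpha$ be the $\alpha$-quantile of $Z$. Put

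$$\hat\kappa=\frac{{\rm median}_{j\le k}\{\hat g_{\rm conv}(x_0)-\hat g^{(j)}(x_0)\}}{t_N\,z_{1/2}}.$$

Assume (C1), (C2) and (M), with $x_0\in U$. By Theorem 1, $D_n(x_0)/t_N\to0$ in probability. The block errors divided by $t_N$ are independent and converge in law to $\kappa(x_0)Z$, whose median is unique. Hence $\hat\kappa\to\kappa(x_0)$ in probability.

**3.2. Confidence intervals and bias correction.** Under the same conditions, the interval

$$\big[\hat g_{\rm conv}(x_0)+\hat\kappa t_nz_{\alpha/2},\ \ \hat g_{\rm conv}(x_0)+\hat\kappa t_nz_{1-\alpha/2}\big]$$

covers $g(x_0)$ with probability tending to $1-\alpha$. This is the interval of Jeong and Park with a different estimate of $\kappa$.

For $p\ge3$ and $\lambda\le\lambda_0$, knowing $\kappa$ does not make this guarantee uniform over $\mathcal G_\lambda$. Apply (2.12) to the midpoint of any interval whose length is bounded by a deterministic sequence of order $o(n^{-1/p})$. The least coverage probability of that interval over $\mathcal G_\lambda$ then tends to zero. This includes the interval above computed with the true $\kappa$. For the same reason, no bias correction gives a worst-case error of smaller order than $n^{-1/p}$ on this class. Uniform inference at the rate $n^{-2/(p+2)}$ thus requires information about the curvature beyond its determinant.
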